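# A Sharp Threshold for Fitting Gaussian Structural Equation Models with Dependent Errors Having Equal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña (2018) proposed to learn Andersson-Madigan-Perlman chain graphs by maximizing the likelihood under the constraint that the errors have equal variances. He left open how to incorporate this constraint in iterative proportional fitting. We determine how far this can be done. Consider $n$ residuals whose fitted correlation matrix, without the constraint, has its eigenvalues in $[1-\rho,1+\rho]$. Let their sample variances be within a factor $1+2c\sqrt{(1-\rho^2)\log n/n}$ of each other. If $c<1$ and $n$ is large, then for every graph the constrained maximum likelihood estimate of the error covariance matrix is unique, and an extension of iterative proportional fitting converges to it geometrically. If $c>1$, then there can be $2^{(1/2-o(1))n}$ estimates, and the maximum log-likelihood per observation is NP-hard to approximate within an additive constant. The same construction shows that maximum likelihood estimation of a Gaussian correlation matrix is NP-hard. We also prove hardness for graphs of maximum degree six when the sample variances are unrestricted.

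## 1 PRELIMINARIES

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Symmetric matrices carry the inner product $\langle A,B\rangle=tr(AB)$. Logarithms are natural.

A Gaussian structural equation model (SEM) with an Andersson-Madigan-Perlman chain graph (AMP CG) $G_0$ over $X_1,\ldots,X_n$ has the form $X=\beta X+N$ with $N\sim\mathcal N(0,\Sigma)$ (Andersson et al., 2001). The matrix $\beta$ is supported on the directed edges of $G_0$. The undirected edges form a graph $G$, and $\Sigma^{-1}$ belongs to the space $L_G$ of symmetric matrices that vanish outside the diagonal and the edges of $G$.

For a positive definite $A$, let $\Pi_G(A)$ be the unique positive definite $\Sigma$ such that $\Sigma^{-1}\in L_G$ and $\Sigma-A\perp L_G$. This is the maximum likelihood (ML) estimate in the undirected model $G$ when the sample covariance matrix is $A$, and iterative proportional fitting (IPF) computes it (Dempster, 1972; Lauritzen, 1996).

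Drton and Eichler (2006) fit the SEM by alternating a regression step for $\beta$ with IPF on the residuals. Peña (2018, Section 3) proposes to add the constraint $\Sigma_{11}=\cdots=\Sigma_{nn}$ to the second step, and to use the resulting likelihood to score AMP CGs. This constrained step is our subject. When $G_0$ has no directed edges, it is the entire fitting problem.

Let $S_0$ be the sample covariance matrix of the residuals, assumed positive definite, and let $S=\Pi_G(S_0)$. Replacing $S_0$ with $S$ does not change the likelihood of any $\Sigma$ with $\Sigma^{-1}\in L_G$. We therefore define an *instance* as a pair $(G,S)$ with $S$ positive definite and $S^{-1}\in L_G$. A positive definite $\Sigma$ is *feasible* if $\Sigma^{-1}\in L_G$ and $\Sigma$ has constant diagonal. The ML estimates are the feasible minimizers of the deviance per observation
$$D(\Sigma)=\log\det(\Sigma S^{-1})+tr(\Sigma^{-1}S)-n.$$
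They exist because the sublevel sets of $D$ are compact. We denote the minimum by $D^*$.

For $0<\rho<1$ and $c>0$, let $\mathcal C(\rho,c)$ be the class of instances in which the correlation matrix $R$ of $S$ satisfies $\|R-I\|\le\rho$, and
$$\frac{\max_j S_{jj}}{\min_j S_{jj}}\le 1+c\,\delta_n,\qquad\text{where }\ \delta_n=2\sqrt{\frac{(1-\rho^2)\log n}{n}}.$$
Theorems 1 and 2 show that uniqueness and tractability both break down at $c=1$.

The closest earlier work concerns the complete graph, where the constraint defines a linear covariance model (Anderson, 1973). Zwiernik et al. (2017) show that the log-likelihood of such a model is concave on $\{\Sigma\prec2S\}$. They also show that this region contains the ML estimate with high probability when the model is true and the sample is large. Their argument locates the estimate when $D^*<\log2-1/2$. Our positive result allows any graph, and deviances up to any fixed fraction of $\frac12\log n$.

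Améndola and Zwiernik (2021) study the critical points of the likelihood of a correlation matrix. For $n=3$ and $S$ a small multiple of $I$, they find four ML estimates that differ by sign changes. Our lower bounds exploit the same symmetry. We know of no earlier hardness result for equal variances or for correlation matrices.

For general graphs, Højsgaard and Lauritzen (2008) impose equalities on concentrations or partial correlations, or impose permutation symmetries. The model here is instead a mixed linear exponential family in the sense of Lauritzen and Zwiernik (2022). Their mixed dual estimator solves two convex problems. It is asymptotically equivalent to the ML estimator when the model is true, but it does not maximize the likelihood. Later methods for identifying AMP CGs (Wang and Bhattacharyya, 2022; Zhao et al., 2024) do not use the constrained likelihood. None of our proofs relies on an identifiability theorem.

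We now fix the coordinates used throughout. Given $\Sigma$, let $W=S^{-1/2}\Sigma S^{-1/2}$ and $E=W-I$. Let $e_1\ge\cdots\ge e_n>-1$ be the eigenvalues of $E$. Then
$$D(\Sigma)=\sum_i\varphi(e_i),\qquad \varphi(e)=\log(1+e)-\frac{e}{1+e}.$$
We have $\varphi'(e)=e/(1+e)^2$. Hence $\varphi(e)=e^2/2+O(|e|^3)$ near zero and, for all $e>-1$,
$$\varphi(e)\ge \frac{e^2}{2}-|e|^3,\qquad \varphi(e)\ge\frac{\min(1,e^2)}{8},\qquad \varphi(e)\ge\log(1+e)-1.\tag{1}$$

Let $T$ be the space of diagonal matrices with trace zero. A symmetric matrix has constant diagonal if and only if it is orthogonal to $T$. Let $P$ be the orthogonal projection onto $\mathcal T=S^{1/2}TS^{1/2}$, and define
$$M=-P(I),\qquad q=\tfrac12\|M\|_F^2,\qquad m=\|M\|.$$
Then $\Sigma$ has constant diagonal if and only if $P(E)=M$. In that case
$$\langle M,E\rangle=2q,\qquad \|E\|_F^2=2q+\|E-M\|_F^2.\tag{2}$$
Thus $q$ is the cost of equalizing the variances according to the quadratic approximation of $D$. The following lemma says that doing appreciably better requires a large eigenvalue.

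**Lemma 1.** *Let $a=2^{-14}$. If $\Sigma$ is positive definite with constant diagonal and $m(1+\|E\|)\le a$, then*
$$D(\Sigma)\ge q-8mq+a\min(1,\|E-M\|_F^2).$$

*Proof.* We first show that if $e>-1$ and $|u|(1+|e|)\le a$, then
$$\varphi(e)-ue+u^2/2\ge a\min(1,(e-u)^2)-4|u|^3.\tag{3}$$
If $|e|>1/32$, the left side is at least $2^{-13}-a=a$ by (1). Otherwise $|e-u|\le1/16$, so
$$|e|^3\le4|e-u|^3+4|u|^3\le(e-u)^2/4+4|u|^3.$$
By (1), the left side of (3) is then at least $(e-u)^2/4-4|u|^3$.

Write $M$ in an orthonormal eigenbasis of $E$. Let $u_i$ be its diagonal entries, and let $w$ be the sum of the squares of its other entries. Then $|u_i|\le m$, $\sum_iu_i^2=2q-w$, and $\sum_iu_ie_i=2q$ by (2). Summing (3) over $i$ gives
$$D(\Sigma)\ge q-8mq+w/2+a\sum_i\min(1,(e_i-u_i)^2).$$
The result follows because $\|E-M\|_F^2=w+\sum_i(e_i-u_i)^2$. ∎

## 2 TRACTABILITY

Table 1 shows the extension of IPF. It is Fisher scoring with Lagrange multipliers (Aitchison and Silvey, 1958), carried out in the mean parameters of the undirected model. For the complete graph it is the scoring method of Anderson (1973). Our contribution is the proof that it finds the global optimum all the way up to the threshold.

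**Table 1: IPF with equal variances.**

| | **Input:** An instance $(G,S)$. **Output:** Matrices $\Sigma_1,\Sigma_2,\ldots$ |
|---|---|
| 1 | Set $\Sigma_0=S$ |
| 2 | For $i=0,1,2,\ldots$ |
| 3 | $\quad$ Find $\Lambda\in T$ such that $S+\Sigma_i\Lambda\Sigma_i$ has constant diagonal |
| 4 | $\quad$ Set $\Sigma_{i+1}=\Pi_G(S+\Sigma_i\Lambda\Sigma_i)$ |

Let $d$ and $\lambda$ be the diagonals of $S$ and $\Lambda$. Line 3 is the linear system
$$(\Sigma_i\circ\Sigma_i)\lambda=s\mathbf 1-d,\qquad \mathbf 1^T\lambda=0\tag{4}$$
in $\lambda$ and a scalar $s$. It has a unique solution because $\Sigma_i\circ\Sigma_i$ is positive definite. For $i=0$, the solution satisfies $S^{1/2}\Lambda S^{1/2}=M$. So the hypothesis of the next lemma can be checked during the first iteration.

**Lemma 2.** *There is an absolute constant $\eta_0>0$ such that every instance with $m\exp(q)\le\eta_0$ has a unique ML estimate $\hat\Sigma$. Moreover, for all $i\ge1$, the matrix $\Sigma_i$ is well defined and feasible, and*
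$$\|S^{-1/2}(\Sigma_i-\hat\Sigma)S^{-1/2}\|_F\le2^{-i},\qquad D(\Sigma_i)-D^*\le\sqrt n\,2^{-i}.$$

*Proof.* Let $\eta=m\exp(q)$, and note that $m$, $mq$ and $m\|M\|_F$ are all at most $\eta$. All implied constants in this proof are absolute, and $\eta_0$ is taken sufficiently small.

Let $\mathcal L=S^{1/2}L_GS^{1/2}$, a space that contains $I$ and $M$. In our coordinates, an iteration maps $W$ to a matrix $F(W)$ as follows. Line 3 finds $Z\in\mathcal T$ with $P(WZW)=M$. With $Y=I+WZW$, line 4 finds the positive definite $F(W)$ such that $F(W)^{-1}\in\mathcal L$ and $F(W)-Y\perp\mathcal L$. We show that $F$ is a contraction of the ball of symmetric matrices
$$\mathcal B=\{W:\|W-I-M\|_F\le1/20\},$$
and then that every ML estimate is a fixed point in $\mathcal B$.

*Line 3.* If $W\in\mathcal B$, then $\|W-I\|\le1/10$. Hence $\|WHW-H\|_F\le\|H\|_F/2$ for all $H$, and so
$$\|H\|_F\le2\|P(WHW)\|_F\quad\text{for all }H\in\mathcal T.\tag{5}$$
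We have $P(W(Z-M)W)=P(M-WMW)$, and $\|WMW-M\|_F\le3m\|W-I\|_F=O(\eta)$. By (5), $\|Z-M\|_F=O(\eta)$. Therefore
$$\|Z\|=O(\eta),\qquad\|Y-I-M\|_F=O(\eta).\tag{6}$$
In particular, $Y$ is positive definite and $F(W)$ is defined.

Let $Z'$ and $Y'$ correspond to a second point $W'\in\mathcal B$. Then $P(W(Z-Z')W)=P(W'Z'W'-WZ'W)$. By (6), $\|W'Z'W'-WZ'W\|_F=O(\eta)\|W-W'\|_F$. By (5), the same bound holds for $\|Z-Z'\|_F$. Thus
$$\|Y-Y'\|_F=O(\eta)\|W-W'\|_F.\tag{7}$$

*Line 4.* Let $U_1,U_2$ be positive definite with inverses in $\mathcal L$, and suppose that $U_1-Y_1\perp\mathcal L$ and $U_2-Y_2\perp\mathcal L$. Put $H=U_2^{-1}-U_1^{-1}\in\mathcal L$. Since $U_1-U_2=U_1HU_2$, we have
$$\|U_1^{1/2}HU_2^{1/2}\|_F^2=\langle U_1-U_2,H\rangle=\langle Y_1-Y_2,H\rangle.$$
Consequently,
$$\|H\|_F\le\|U_1^{-1}\|\,\|U_2^{-1}\|\,\|Y_1-Y_2\|_F.\tag{8}$$

First take $U_1=F(W)$, $Y_1=Y$ and $U_2=Y_2=(I-M)^{-1}$. Note that $\|U_2-I-M\|_F=\|M^2(I-M)^{-1}\|_F=O(\eta)$ and $\|U_1^{-1}\|\le2+\|H\|_F$. By (6) and (8), $\|H\|_F\le(2+\|H\|_F)\,O(\eta)$, so $\|H\|_F=O(\eta)$. It follows that $F(W)$ and its inverse have norm at most 2, and that
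$$\|F(W)-I-M\|_F=O(\eta).\tag{9}$$
This also holds for the starting point $W=I$, where $Y=I+M$.

Next take $U_1=F(W)$ and $U_2=F(W')$. By (7) and (8), $\|F(W)-F(W')\|_F=O(\eta)\|W-W'\|_F$. So $F$ maps $\mathcal B\cup\{I\}$ into $\mathcal B$, and it at least halves distances in $\mathcal B$. It has a unique fixed point there, and the $i$th iterate is within $2^{-i}$ of it. The iterates are feasible because $\Pi_G$ preserves the diagonal.

*Every ML estimate is in $\mathcal B$.* Consider first $\Sigma_1$. By (9) and (2), its matrix $E$ satisfies $\|E\|=O(\eta)$ and $\|E\|_F^2=2q+O(\eta^2)$. The triangle inequality for the Schatten 3-norm gives
$$\sum_i|e_i|^3\le4\,(2mq+\|E-M\|_F^3)=O(\eta).$$
Hence $D^*\le D(\Sigma_1)=q+O(\eta)\le q+1$.

Now consider an ML estimate. By (1), it satisfies $1+\|E\|\le\exp(q+2)$, so $m(1+\|E\|)=O(\eta)$. Lemma 1 applies and gives $\min(1,\|E-M\|_F^2)=O(\eta)$. Thus its matrix $W$ is in $\mathcal B$.

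*Every ML estimate is a fixed point.* Parameterize by $K=\Sigma^{-1}\in L_G$. The constraints are $\langle\Lambda,K^{-1}\rangle=0$ for $\Lambda\in T$. The derivative of such a constraint in the direction $H\in L_G$ is $-\langle\Sigma\Lambda\Sigma,H\rangle$. This is nonzero for $H=\Lambda\ne0$, so the constraints are regular. The derivative of $D$ is $\langle S-\Sigma,H\rangle$.

At an ML estimate there is therefore a Lagrange multiplier $\Lambda\in T$ with $S+\Sigma\Lambda\Sigma-\Sigma\perp L_G$. In particular, $S+\Sigma\Lambda\Sigma$ has constant diagonal. So line 3 returns $\Lambda$, and line 4 returns $\Sigma$.

This proves uniqueness and the first bound. The second bound follows because the gradient $W^{-1}-W^{-2}$ of $D$ has Frobenius norm at most $\sqrt n$ on the convex set $\mathcal B$. ∎

**Lemma 3.** *If $\|R-I\|\le\rho$ and $1\le S_{jj}\le1+\delta\le2$ for all $j$, then*
$$q\le\frac{n\delta^2}{8(1-\rho^2)},\qquad m=O(\delta),$$
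*where the implied constant depends only on $\rho$.*

*Proof.* Let $Q=S\circ S=diag(d)(R\circ R)\,diag(d)$. For each $j$,
$$\sum_{l\ne j}R_{jl}^2=((R-I)^2)_{jj}\le\rho^2.$$
So $R\circ R$ is diagonally dominant. It follows that the eigenvalues of $Q$ lie in $[1-\rho^2,8]$, and that the absolute row sums of $Q^{-1}$ are at most $1/(1-\rho^2)$.

Let $\lambda$ solve (4) for $i=0$. Since $\mathbf 1^T\lambda=0$,
$$(1-\rho^2)\|\lambda\|^2\le\lambda^TQ\lambda=2q=\lambda^T\big((1+\delta/2)\mathbf 1-d\big)\le\|\lambda\|\sqrt n\,\delta/2.$$
Thus $\|\lambda\|\le\sqrt n\,\delta/(2(1-\rho^2))$, which gives the bound on $q$.

It also gives $\|Q\lambda\|=O(\sqrt n\,\delta)$, so some entry of $Q\lambda=s\mathbf 1-d$ is $O(\delta)$. These entries differ by at most $\delta$, so all of them are $O(\delta)$. Hence $\max_j|\lambda_j|=O(\delta)$, and $m\le\|S\|\max_j|\lambda_j|=O(\delta)$. ∎

**Theorem 1.** *Fix $0<\rho<1$ and $c<1$. For all sufficiently large $n$, every instance in $\mathcal C(\rho,c)$ has a unique ML estimate. For any $0<\xi<1$, the algorithm in Table 1 finds a feasible $\Sigma$ with $D(\Sigma)\le D^*+\xi$ in $O(\log(n/\xi))$ iterations.*

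*Proof.* Scale $S$ so that its smallest diagonal entry is 1. Lemma 3 with $\delta=c\delta_n$ gives $q\le(c^2/2)\log n$. Then $m\exp(q)=O(n^{(c^2-1)/2}\sqrt{\log n})$, which tends to zero, and Lemma 2 applies. ∎

Line 4 is a convex determinant maximization problem, and the matrices involved are well conditioned. It can be solved by IPF or, with a number of operations polynomial in $n$ and the number of digits required, by an interior point method (Vandenberghe et al., 1998). Small errors do not accumulate, because $F$ contracts the whole ball $\mathcal B$ into a smaller concentric ball. So the constrained problem can be solved in time polynomial in $n$ and $\log(1/\xi)$ below the threshold.

## 3 INTRACTABILITY

Informally, there are two ways of equalizing variances that differ by $\delta$. The first changes $S$ slightly in many directions, at a cost $q$ of order $n\delta^2$. The second adds a single artificial confounder, replacing $S$ with $S+vv^T$. This costs only about $\log(v^TS^{-1}v)$, which is about $\frac12\log n$ in our range. The second way wins above the threshold. The constraint then governs the magnitudes of the entries of $v$ but not their signs, and choosing the signs is a maximum cut problem.

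Fix $0<\rho<1$, $\varepsilon>0$ and $\gamma>0$. Let $n=2k$ and let $G$ be complete. Let $A$ be the adjacency matrix of a graph with $k$ nodes and maximum degree at most 3. Define
$$B=I-\varepsilon A,\qquad S=\begin{pmatrix}B&rB\\ rB&(1+\delta)B\end{pmatrix}.\tag{10}$$
Here $r$ and $\delta>0$ may depend on $n$, and they satisfy
$$0\le r\le\rho-6\varepsilon,\qquad 4(1+\gamma)(1+9\varepsilon^2)(1-r^2)\log n\le n\delta^2=O(\log n).\tag{11}$$
Asymptotic statements refer to $n\to\infty$ and are uniform in $A$.

The eigenvalues of $R$ are the products of $1\pm r/\sqrt{1+\delta}$ with the eigenvalues of $B$. Since $\|A\|\le3$, we get $\|R-I\|\le r+6\varepsilon\le\rho$. In particular, $\|S\|$ and $\|S^{-1}\|$ are bounded.

Call a vector $v$ *admissible* if $S+vv^T$ has constant diagonal. This means that, for some $s\ge0$, we have $v_j^2=s+\delta$ for $j\le k$ and $v_j^2=s$ for $j>k$. Let $t$ be the minimum of $v^TS^{-1}v$ over the admissible vectors.

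**Lemma 4.** *Under (10) and (11), $D^*=\log t-1+o(1)$. Moreover, for large $n$ and every ML estimate, the eigenvalue $e_1$ is simple. If $u$ is a corresponding eigenvector, then only $o(k)$ of the first $k$ entries of $S^{1/2}u$ are zero.*

*Proof.* Since $S$ is well conditioned, $t=\Theta(n\delta)=\Theta(\sqrt{n\log n})$. For $\Sigma=S+vv^T$, the only nonzero eigenvalue of $E$ is $v^TS^{-1}v$. Hence
$$D^*\le\varphi(t)=\log t-1+o(1)=\tfrac12\log n+\tfrac12\log\log n+O(1).\tag{12}$$

We next bound $q$ from below. Let $Z=S^{1/2}diag(I_k,-I_k)S^{1/2}\in\mathcal T$. Then $\langle M,Z\rangle=-tr(Z)=k\delta$, and
$$\|Z\|_F^2=\big(1+(1+\delta)^2-2r^2\big)\|B\|_F^2\le(2-2r^2+o(1))(1+9\varepsilon^2)k.$$
The Cauchy-Schwarz inequality and (11) give $q\ge\frac12(1+\gamma-o(1))\log n$. Also $m=O(\delta)$ by Lemma 3. Therefore $D^*<q-8mq$ for large $n$.

Let $\Sigma$ be an ML estimate. By Lemma 1, $m(1+\|E\|)>a$. Since every $e_i$ exceeds $-1$, this forces $e_1=\Omega(1/\delta)$. By (1) and (12),
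$$D':=\sum_{i\ge2}\varphi(e_i)=D^*-\varphi(e_1)\le\log\log n+O(1).$$
By (1) again, $e_2=O(\log n)$, so $e_1$ is simple. Furthermore, at most $8D'$ of $e_2,\ldots,e_n$ exceed 1, and the squares of the others sum to at most $8D'$. Thus
$$\sum_{i\ge2}|e_i|=O\big(D'\log n+\sqrt{nD'}\big)=o(n\delta).$$

Let $u$ be a unit eigenvector for $e_1$, and let $v=\sqrt{e_1}\,S^{1/2}u$, so that $e_1=v^TS^{-1}v$. Then $\Sigma=S+vv^T+H$, where
$$h:=\sum_j|H_{jj}|\le\|S\|\sum_{i\ge2}|e_i|=o(n\delta).$$
Write the common variance as $1+\delta+s$. Then $v_j^2=s+\delta-H_{jj}$ for $j\le k$, and $v_j^2=s-H_{jj}$ for $j>k$. If $s<0$, the latter equations imply $k|s|\le h$.

Let $v'$ be an admissible vector with parameter $\max(s,0)$ and with $v_jv_j'\ge0$ for all $j$. Then
$$\|v-v'\|^2\le\sum_j|v_j^2-v_j'^2|\le3h=o(t).$$
Hence $e_1\ge(1-o(1))t$, and $D^*\ge\varphi(e_1)\ge\log t-1-o(1)$. Finally, each $j\le k$ with $v_j=0$ contributes at least $\delta$ to $\|v-v'\|^2$, so there are $o(k)$ such indices. ∎

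**Lemma 5.** *Let $\mu=\min_{x\in\{-1,1\}^k}x^TB^{-1}x$. Then $t=g\mu$, where*
$$g=\min_{s\ge0}\frac{(1+\delta)(s+\delta)+s-2r\sqrt{s(s+\delta)}}{1+\delta-r^2}=\frac{(1+o(1))\,\delta}{\sqrt{1-r^2}}.$$
*Moreover, if the graph of $A$ has $b$ edges and its maximum cut has $b^*$ edges, then*
$$|\mu-k-\varepsilon(2b-4b^*)|\le18\varepsilon^2k.$$

*Proof.* By (11), $\varepsilon<1/6$. So the absolute row sums of $B^{-1}-I=\sum_{i\ge1}(\varepsilon A)^i$ are less than 1. Hence $B^{-1}x$ has the same signs as $x$, for every sign vector $x$. For any sign vectors $x$ and $y$, it follows that
$$x^TB^{-1}y\le\mu':=\min(x^TB^{-1}x,\,y^TB^{-1}y).$$

An admissible vector has the form $v=(\sqrt{s+\delta}\,x,\sqrt s\,y)$, and
$$(1+\delta-r^2)\,v^TS^{-1}v=(1+\delta)(s+\delta)\,x^TB^{-1}x+s\,y^TB^{-1}y-2r\sqrt{s(s+\delta)}\,x^TB^{-1}y.$$
Replacing the three forms on the right with $\mu'$ does not increase it. So $v^TS^{-1}v\ge g\mu'\ge g\mu$. Equality holds when $x=y$ attains $\mu$ and $s$ attains $g$.

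To evaluate $g$, put $s=\delta\sinh^2\theta$. The numerator becomes
$$\delta\big(\delta/2+(1+\delta/2)\cosh2\theta-r\sinh2\theta\big).$$
Its minimum is $\delta\big(\delta/2+\sqrt{(1+\delta/2)^2-r^2}\big)$, attained at $\tanh2\theta=r/(1+\delta/2)$.

Finally, $\|B^{-1}-I-\varepsilon A\|\le9\varepsilon^2/(1-3\varepsilon)\le18\varepsilon^2$, and the minimum of $x^TAx$ over sign vectors is $2b-4b^*$. ∎

We use the following known result. There is a constant $\theta_0>0$ such that approximating the size of the maximum cut with relative error $\theta_0$ is NP-hard for graphs of maximum degree 3 (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

**Theorem 2.** *Fix $0<\rho<1$ and $c>1$, and consider the instances in $\mathcal C(\rho,c)$ with $G$ complete and $S$ rational.*

*(i) There is a constant $\xi>0$ such that approximating $D^*$ within additive error $\xi$ is NP-hard. Hence so is finding a feasible $\Sigma$ with $D(\Sigma)\le D^*+\xi$.*

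*(ii) For even $n$, some of these instances have at least $2^{(1/2-o(1))n}$ ML estimates.*

*Proof.* Choose a small rational $\varepsilon>0$ and a rational $r\in[\rho-7\varepsilon,\rho-6\varepsilon]$ such that $r\ge0$, $24\varepsilon<\theta_0$ and
$$(1+9\varepsilon^2)(1-r^2)<c^2(1-\rho^2).$$
Choose a rational $\delta\le c\delta_n$ with $O(\log n)$ bits and $\delta=(1-o(1))c\delta_n$. Then (11) holds for some $\gamma>0$ and all large $n$. The instance (10) belongs to $\mathcal C(\rho,c)$ and can be built in polynomial time.

For (i), we may assume that the graph of $A$ is large and has no isolated nodes, so that $b^*\ge b/2\ge k/4$. By Lemmas 4 and 5,
$$D^*=\log(g\mu)-1+o(1),$$
where $g$ is known and $\mu\le2k$. An approximation of $D^*$ within $\xi=\varepsilon^2$ therefore determines $\mu$ within $3\varepsilon^2k$. By Lemma 5, it determines $b^*$ within $6\varepsilon k\le24\varepsilon b^*<\theta_0b^*$.

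For (ii), take $A=0$. For each $z\in\{-1,1\}^k$, the matrix $\Gamma=diag(z,z)$ commutes with $S$. So $\Gamma\Sigma\Gamma$ is an ML estimate whenever $\Sigma$ is. If $\Gamma\Sigma\Gamma=\Sigma$, then $\Gamma$ commutes with $E$. Since $e_1$ is simple, $\Gamma S^{1/2}u=\pm S^{1/2}u$. By Lemma 4, $z$ is then constant on a fixed set of $k-o(k)$ indices. Thus the stabilizer of $\Sigma$ has $2^{o(k)}$ elements, and its orbit has $2^{k-o(k)}$ elements. ∎

Knowing the common variance does not remove the difficulty.

**Corollary 1.** *The minimum of $D$ over all positive definite correlation matrices is NP-hard to approximate within some additive constant. This holds even if $S$ has bounded condition number and $S_{jj}=1+O(\sqrt{\log n/n})$ for all $j$.*

*Proof.* The value of $s$ that attains $g$ in Lemma 5 is $O(\delta)$ and does not depend on $A$. Approximate it within $o(\delta)$ by a rational $s'\ge0$, and fix the common variance to $\sigma^2=1+\delta+s'$. This restriction cannot decrease the minimum of $D$. A matrix $S+vv^T$ still attains $\log(g\mu)-1+o(1)$. So the reduction in Theorem 2 remains valid, and it only remains to divide $S$ and $\Sigma$ by $\sigma^2$. ∎

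The problem is also hard for sparse graphs, if the sample variances may be far apart. We use the theorem of Barahona (1982) that computing $\max_xx^TJx$ over sign vectors $x$ is NP-hard, when $J$ is symmetric, has entries in $\{-1,0,1\}$, and is supported on the edges of a three-dimensional grid.

**Theorem 3.** *Given a graph $G$ of maximum degree 6 and a rational positive definite $S_0$, it is NP-hard to approximate the maximum log-likelihood per observation over feasible $\Sigma$ within additive error $n^{-3}$.*

*Proof.* Embed the grid in a large three-dimensional torus with equal sides and $k$ nodes. Let $G$ be this torus together with one isolated node. Let $S_0=diag(I+\varepsilon J,V)$, with $\varepsilon=k^{-2}$ and $V=2^{k^2}$.

A feasible matrix has the form $diag(K^{-1},\sigma^2)$, where $K$ is supported on the torus and every diagonal entry of $K^{-1}$ is $\sigma^2$. Up to a known constant, minus twice its log-likelihood per observation is
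$$f=-\log\det K+tr(K)+\varepsilon\,tr(KJ)+\log\sigma^2+V/\sigma^2.$$
Let $\Delta$ be the Laplacian of the torus, and let $w=(k-1)/(6k)$. For a sign vector $x$, let $K_x=w\,diag(x)\Delta\,diag(x)$. Its kernel is spanned by $x$, and its other eigenvalues lie between $k^{-O(1)}$ and 2. Their product $\pi_0$ does not depend on $x$. Put
$$f_0=-\log\pi_0+\log k+2\log(V/2)+k+1.$$
We claim that
$$\min f=f_0+\varepsilon\min_x tr(K_xJ)+O(k^{-3}).\tag{13}$$
This suffices, because $f_0$ can be computed to the required precision, $tr(K_xJ)=-w\,x^TJx$, and $x^TJx$ is an integer. Below, $\approx$ denotes equality up to an error $\exp(-\Omega(k^2))$.

For the upper bound in (13), take $K=K_x+\frac{2}{kV}I$. Its inverse has constant diagonal by the symmetry of the torus, with $\sigma^2=V/2+k^{O(1)}$. Substitution gives $f\approx f_0+\varepsilon\,tr(K_xJ)$.

For the lower bound, let $K$ be optimal, with eigenvalues $\omega_1\le\cdots\le\omega_k$. We have $1/\omega_1\ge\sigma^2$ and $I+\varepsilon J\succeq I/2$. With $y=V/\sigma^2$, this gives
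$$(y-2\log y)+\sum_{i\ge2}(\omega_i/2-\log\omega_i)\le f-2\log V=O(k\log k).$$
Each term in parentheses is positive, so each is $O(k\log k)$. Thus $\omega_1\le y/V\approx0$, while $\omega_i$ and $1/\omega_i$ are at most $\exp(O(k\log k))$ for $i\ge2$.

Let $u$ be a unit eigenvector for $\omega_1$. Multiplying $(K^{-1})_{jj}=\sigma^2$ by $\omega_1$ gives $u_j^2\approx\omega_1\sigma^2$ for all $j$. Therefore $k\omega_1\sigma^2\approx1$, and there is a sign vector $x$ with $u\approx x/\sqrt k$ and $Kx\approx0$.

By the symmetry of the torus, the pseudoinverse $(w\Delta)^+$ takes one value on the diagonal and one value $\alpha$ on the edges. The former is $\alpha+1$, because $tr(w\Delta(w\Delta)^+)=k-1=6kw$. So $K_x^+$ agrees with $I+\alpha xx^T$ on the diagonal and the edges, and $tr(KK_x^+)\approx tr(K)$.

Let $P_x=I-xx^T/k$, and define the positive definite matrices
$$Y=K_x^++xx^T/k+\varepsilon P_xJP_x,\qquad Z=K+(1-\omega_1)uu^T.$$
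Then $\det K=\omega_1\det Z$ and $tr(YZ)\approx tr(K)+\varepsilon\,tr(KJ)+1$. The inequality $-\log\det Z\ge\log\det Y+k-tr(YZ)$ now gives
$$f\ge\log\det Y+k-1+\log k+2\log\sigma^2+V/\sigma^2-\exp(-\Omega(k^2)).$$
Finally, $2\log\sigma^2+V/\sigma^2\ge2\log(V/2)+2$, and
$$\log\det Y=-\log\pi_0+\log\det\big(I+\varepsilon K_x^{1/2}JK_x^{1/2}\big)=-\log\pi_0+\varepsilon\,tr(K_xJ)+O(\varepsilon^2k).$$
This proves (13). ∎

## 4 GREEDY SEARCH

Peña (2018) proposes a greedy search over AMP CGs guided by the penalized constrained likelihood, to be assessed both when the error variances are equal and when they are not. Our results bear on both cases.

Suppose first that they are equal. In (10), take $\delta=r^2$, with $r$ rational and $\delta=(3+o(1))\sqrt{\log n/n}$. Then (11) holds for small $\varepsilon$, and $S$ is exactly the covariance matrix of
$$X_j=N_j,\qquad X_{k+j}=rX_j+N_{k+j},\qquad j=1,\ldots,k,$$
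where the two halves of $N$ are independent and each has covariance matrix $B$. This is a SEM with an AMP CG and unit error variances. The reduction in Theorem 2 applies unchanged. Hence, scoring a candidate graph is NP-hard even when the input is the exact covariance matrix of a SEM that satisfies the assumption. The hard candidate is not the true graph, so this is a lower bound for evaluating the score, not for every method of learning $G_0$.

When the variances are unequal, the artificial confounder also affects which graph the score prefers.

**Lemma 6.** *If $G$ is complete and $S$ has condition number $\kappa$, then $D^*\le\log(1+\kappa n)$.*

*Proof.* Let $v_j=\pm\sqrt{\max_lS_{ll}-S_{jj}}$, with independent uniform signs. Then $S+vv^T$ is feasible. The expectation of $v^TS^{-1}v$ is $\sum_jv_j^2(S^{-1})_{jj}\le\kappa n$. So some choice of signs gives $D\le\varphi(\kappa n)\le\log(1+\kappa n)$. ∎

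Now let $G_0$ be a directed acyclic graph with independent errors, half of variance 1 and half of variance $1+\delta$. Its best population fit with equal variances uses the true coefficients and the variance $1+\delta/2$. The deviance of this fit is
$$\frac n2\log\Big(1+\frac{\delta^2}{4(1+\delta)}\Big).$$
If the covariance matrix of $X$ has bounded condition number, $n$ is large and $\delta\ge3\sqrt{\log n/n}$, then this exceeds the bound in Lemma 6. With any penalty that is sublinear in the sample size, the score therefore eventually prefers the complete undirected graph to $G_0$. A violation of the assumption that vanishes as $n$ grows is thus enough to rank a model without any causal effects above the true one.

Three questions remain. We have not treated the case $c=1$. The threshold is sharp over all graphs, but it may be higher for graphs of bounded degree, where Theorem 3 uses an exponentially large variance ratio. Finally, Theorem 1 solves the covariance step for fixed $\beta$, and it does not assert that alternating this step with the regression step reaches the joint maximum.
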